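# The minmod scheme in image recovery: a wrong total variation limit, displaced edges, and multiple solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minmod finite difference scheme of Rudin, Osher, and Fatemi, in the form used by Aubert and Vese, for denoising with potential $\sqrt{\varepsilon^2+t^2}$, weight $\lambda$, and mesh size $h$. First we show that the scheme is inconsistent in the total variation limit. For each fixed $\lambda\ge240$ there is a smooth image for which all discrete solutions stay away from the true minimizer as $h\to0$, provided $\varepsilon\le e^{-C/h}$. Next we consider periodic data and solutions that depend only on $x+y$. For fixed $\lambda\ge64$ and all $\varepsilon\in(0,1]$, the worst $L^2$ error is of exact order $\min\{1,(h\log\frac1{\varepsilon h})^{1/4}\}$, and a displaced edge attains it. Finally, when $\lambda h$ is large and $\lambda\varepsilon h^2$ is small, the scheme can have exponentially many solutions, and finding one up to a fixed small residual is PPAD-complete. This disproves a uniqueness assertion of Aubert and Vese.

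**Key words.** image processing, total variation, minmod scheme, lower bounds, PPAD

**AMS subject classifications.** 65N06, 65N15, 68Q17, 94A08

## 1. Introduction

A classical way to recover an image $f$ from a noisy observation $p:\Omega=(0,1)^2\to[0,1]$ is to minimize over $BV(\Omega)$ the energy

$$J_\varepsilon(f)=\frac\lambda2\int_\Omega(f-p)^2+\int_\Omega\sqrt{\varepsilon^2+|Df|^2}. \tag{1.1}$$

The choice $\varepsilon=0$ is the model of Rudin, Osher, and Fatemi [10]. Every $\varepsilon>0$ gives a potential in the class of Aubert and Vese [1], whose experiments use $\varepsilon=1$. The energy is strongly convex and has a unique minimizer $f_\varepsilon$.

Both papers discretize the Euler equation rather than the energy, and both approximate the transversal derivative by the minmod of two one-sided differences. Aubert and Vese prove that the resulting nonlinear system has a solution within the range of the data [1, Prop. 6.1]. In the remarks that follow, they state without proof that this solution is unique for convex potentials.

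One would like to complete that proposition with a convergence theorem, a uniqueness proof, and an efficient solver. We find a limit to each of these improvements. Our results concern the nonlinear system itself, so they do not depend on the iteration used to solve it.

Section 2 describes the scheme and earlier work. In section 3 we take a thin diagonal bar, $\lambda\ge240$, and $\varepsilon\le e^{-C/h}$, and we show that every discrete solution loses more contrast than (1.1) allows. In section 4 we find the exact worst-case error among periodic diagonal solutions, for $\lambda\ge64$ and all $\varepsilon\le1$. For $\varepsilon=1$, an edge is displaced by at least a constant times $\sqrt{h\log(1/h)}$. In section 5 we embed piecewise linear networks in the scheme, assuming that $\lambda h$ is large and $\lambda\varepsilon h^2$ is small. Under the same assumptions, section 6 gives exponentially many solutions and PPAD-completeness.

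## 2. Description of the scheme. Notation

Images are arrays indexed by pixels $(i,j)$, $1\le i,j\le N$. Except in section 4, they are extended by reflection as in [1]: $f_{0j}=f_{2j}$, $f_{N+1,j}=f_{N-1,j}$, and likewise in $j$. Throughout, $\varepsilon>0$ in the scheme, and

$$\Lambda=\lambda h,\qquad \eta=\varepsilon h .$$

The minmod of two numbers is the one of smaller modulus if they have the same sign, and is zero otherwise. The grid edge from $(i,j)$ to $(i+1,j)$ has *base* $(i,j)$. Its *flux* is

$$F=\frac{a}{\sqrt{\eta^2+a^2+m^2}},\qquad a=f_{i+1,j}-f_{ij},\qquad m=\operatorname{minmod}(f_{i,j+1}-f_{ij},\,f_{ij}-f_{i,j-1}). \tag{2.1}$$

For vertical edges, exchange the two indices. Write $F^x_{ij},F^y_{ij}$ for the two fluxes based at $(i,j)$. The system [1, (6.5)] is then

$$\Lambda(f_{ij}-p_{ij})=(\operatorname{div}F)_{ij}:=F^x_{ij}-F^x_{i-1,j}+F^y_{ij}-F^y_{i,j-1}. \tag{2.2}$$

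An array that satisfies (2.2) with error at most $\tau$ at every pixel is called a *$\tau$-solution*.

The flux has the sign of $a$ and satisfies $|F|<1$. Solving (2.1) for $a$ gives

$$|a|=\kappa(|F|)\sqrt{\eta^2+m^2},\qquad \kappa(t)=t/\sqrt{1-t^2}. \tag{2.3}$$

If $m\neq0$, one transversal neighbor of the base $X$ lies below $f(X)$ by at least $|m|$. Hence

$$|m|\le f(X)-\min f. \tag{2.4}$$

The map $f\mapsto p+\Lambda^{-1}\operatorname{div}F$ is continuous and bounded, so (2.2) has a solution by Brouwer's theorem. Evaluating (2.2) at the extrema of $f$ shows that $0\le f\le1$ whenever $0\le p\le1$.

The convergence theory we know of concerns schemes that minimize a discrete convex energy. Wang and Lucier [12] prove error bounds for such schemes when $\varepsilon=0$, of order $h^{1/4}$ in $L^2$ for bounded $BV$ data. See [3], [7] for upwind and central differences, and Chan and Mulet [4] for convergence of the lagged diffusivity iteration. The work closest to section 4 is that of Caillaud and Chambolle [2]. They reduce a diagonal edge to a one-dimensional problem and find an energy error of order $h^{2/3}$ for forward differences. We borrow this reduction. Section 6 rests on the Pure-Circuit theorem of Deligkas, Fearnley, Hollender, and Melissourgos [5]. We know of no earlier lower bound on the error or the complexity of (2.2).

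## 3. A wrong limit for vanishing $\varepsilon$

Let $h=1/N$ and $p_{ij}=p(ih,jh)$, and identify arrays with functions constant on each pixel. Let $D$ be a closed rectangle centered at $(\frac12,\frac12)$, with sides of lengths $\frac12$ and $\frac1{50}$ parallel to the diagonals of $\Omega$. Then $D\subset[\frac14,\frac34]^2$, $|D|=\frac1{100}$, and $\operatorname{Per}(D)=104\,|D|$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\lambda\ge240$, $0\le p\le1$, and $p=1$ outside $D$. If $N\ge N_0(\lambda)$ and $\varepsilon\le e^{-C_0N}$, then every solution $f$ of (2.2) satisfies*

$$\min f\ge116/\lambda. \tag{3.1}$$

*If in addition the mean of $p$ over $D$ is at most $2/\lambda$, then*

$$\|f-f_{\varepsilon'}\|_{L^1(\Omega)}\ge\frac1{10\lambda}\qquad\text{for every }\varepsilon'\ge0. \tag{3.2}$$

The hypotheses hold for $p=1-\mathbf 1_D$, and also for suitable $p\in C^\infty(\overline\Omega)$.

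*Proof.* Suppose that $\min f<116/\lambda$, and put $g=f-\min f$. We find a sublevel set whose outgoing flux is too large.

*Step 1: choice of the set.* Let $S_l=\{g\le1000^l\eta\}$ for $l\ge0$. These sets of pixels are nonempty. If $\#S_{l+1}>\#S_l+10^{-3}\sqrt{\#S_l}$, then $\sqrt{\#S_{l+1}}\ge\sqrt{\#S_l}+\frac1{3000}$. Since $\#S_l\le N^2$, there is an $l\le3000N$ for which $S=S_l$ and $S'=S_{l+1}$ satisfy

$$\#(S'\setminus S)\le10^{-3}\sqrt{\#S}. \tag{3.3}$$

Put $s=1000^l\eta$. With $C_0=3000\log1000$ we have $\eta\le s\le h$. Thus $f\le116/\lambda+h\le\frac12$ on $S$ for large $N$.

*Step 2: the balance of fluxes.* A *run* is a maximal interval of $S$ in a row or a column. Set $\omega_1=\omega_N=\frac12$ and $\omega_i=1$ otherwise. For a run $I=[r,r']$ in row $j$, write $F_i=F^x_{ij}$ and

$$\Phi(I)=\sum_{i\in I}\omega_i(F_i-F_{i-1}),\qquad \mu(I)=\frac{\lambda h}2\sum_{i\in I}\omega_i(f_{ij}-p_{ij}),\qquad \omega(I)=\omega_j .$$

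Define the same quantities for columns. Multiplying (2.2) by $\omega_i\omega_j$ and summing over $S$ gives

$$\sum_I\omega(I)\,\big(\Phi(I)-\mu(I)\big)=0. \tag{3.4}$$

The sum $\Phi(I)$ telescopes into one term for each end. An interior right end contributes $F_{r'}$, and an interior left end contributes $-F_{r-1}$. An end on the boundary contributes $-(F_0+F_1)/2$ or $(F_{N-1}+F_N)/2$. By reflection, the two fluxes in each pair have opposite signs, so such an end contributes at least $-\frac12$.

Call $I$ *good* if no pixel that immediately precedes or follows it belongs to $S'$. At an interior right end of a good run, the base is in $S$. So $a\ge999s$, and $|m|\le s$ by (2.4), which gives $F_{r'}\ge0.999$. At an interior left end, the base $X$ is outside $S'$. So $|a|\ge0.999\,g(X)$, $|m|\le g(X)$, and $\eta\le10^{-3}g(X)$, which gives $-F_{r-1}\ge0.706$.

A row or column contains at most $\sqrt2/(50h)+1$ pixels of $D$. For large $N$, their contribution to $\mu(I)$ is at most

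$$\tfrac12\big(\tfrac{\sqrt2}{50}+h\big)(116+\lambda h)\le1.65 .$$

At the other pixels of $I$ we have $f-p\le-\frac12$. In particular, $\Phi-\mu\ge-4$ for every run. For a good run there are three cases.

- Both ends are interior. Then $\Phi-\mu\ge1.7-1.65=0.05$.
- Exactly one end is interior and $I$ misses $D$. Then $\Phi-\mu\ge0.2$.
- The run is a whole line, or it joins the boundary to $D$. Then it has at least $N/5$ pixels of weight $\omega_i=1$ outside $D$, and $\Phi-\mu\ge-4+\lambda/20\ge8$.

There are at least $2\sqrt{\#S}$ runs, since the product of the numbers of rows and columns meeting $S$ is at least $\#S$. By (3.3), at most $0.004\sqrt{\#S}$ runs are not good. The left side of (3.4) is therefore at least

$$(0.025\cdot1.996-4\cdot0.004)\sqrt{\#S}>0 .$$

This contradiction proves (3.1).

*Step 3: the continuous problem.* Compare $f_{\varepsilon'}$ with $f_{\varepsilon'}-t\mathbf 1_D$. The regularizing term increases by at most $t\operatorname{Per}(D)$. Letting $t\downarrow0$ gives the familiar bound on the loss of contrast (cf. [11]),

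$$\lambda\int_D(f_{\varepsilon'}-p)\le\operatorname{Per}(D).$$

So the mean of $f_{\varepsilon'}$ over $D$ is at most $106/\lambda$. Together with (3.1), this gives (3.2). □

*Remarks.* (1) Both bounds pass to any limit of solutions as $\varepsilon\to0$ with $h$ fixed. These limits therefore do not tend to the total variation minimizer as $h\to0$.

(2) The theorem also holds with the boundary condition $f_{0j}=f_{1j}$, and similarly on the other sides. Take all $\omega_i=1$; an end on the boundary then contributes zero.

## 4. Diagonal images. The exact order of the error

We now allow every $\varepsilon\in(0,1]$. In this section the boundary conditions are periodic, $h=1/N$, and $p(x,y)=P(x+y)$. The profile $P$ is $1$-periodic and takes a constant value $P_k\in[0,1]$ on each cell $((k-1)h,kh]$. Constants $C$ depend only on $\lambda$, and $N\ge N_0(\lambda)$.

By uniqueness, the continuous minimizer is $U(x+y)$, where $U$ minimizes

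$$\mathcal J(V)=\frac\lambda2\int_0^1(V-P)^2+\int_0^1\sqrt{\varepsilon^2+2V'^2}$$

over periodic $BV$ functions. A *diagonal solution* of (2.2) is one of the form $f_{ij}=U_{i+j}$. With $d_k=U_{k+1}-U_k$, the scheme becomes

$$F_k-F_{k-1}=\frac{\lambda h}2(U_k-P_k),\qquad F_k=\frac{d_k}{\sqrt{\eta^2+d_k^2+\operatorname{minmod}(d_k,d_{k-1})^2}} . \tag{4.1}$$

Diagonal solutions exist by Brouwer's theorem. They are the only possible limits of the iteration [1, (6.1)] started at $p$, since that iteration preserves the symmetry. Let $U^h$ equal $U_k$ on the $k$th cell, and put

$$\gamma=1/\sqrt2,\qquad L=\log(1/\eta),\qquad \rho=\min\{1,\sqrt{hL}\}.$$

We have $|F_k-F_{k-1}|\le\lambda h/2$ and $\kappa(\gamma)=1$. The derivative of $\log\kappa$ is at least $2$ on $(0,1)$ and at most $4$ on $[\gamma,0.8]$. From (2.3) we obtain

$$(d_k)_+^2\le\kappa((F_k)_+)^2\big(\eta^2+(d_{k-1})_+^2\big), \tag{4.2}$$

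$$d_k\le\eta F_k/\sqrt{1-2F_k^2}\qquad\text{if }0\le F_k<\gamma, \tag{4.3}$$

$$d_k\ge\kappa(F_k)\max\{\eta,d_{k-1}\}\qquad\text{if }F_k>\gamma. \tag{4.4}$$

For (4.4), note that $F_{k-1}>0$, and that $\kappa(F_k)>1$ forces the minmod to equal $d_{k-1}$.

The continuous flux $U'/\sqrt{\varepsilon^2+2U'^2}$ never exceeds $\gamma$. The discrete flux can exceed it, and the next lemma bounds the excess.

**Lemma 4.1.** *Put $z_k=\eta^2/(\eta^2+2d_k^2)$. Every diagonal solution satisfies*

$$|F_k|\le\gamma+C\sqrt{hL},\qquad z_k\le(1-2F_k^2)_++C\sqrt h,\qquad \sum_{k=1}^N|d_k|\le C .$$

*Proof.* For the first two bounds we may assume $F_k\ge0$, after replacing $U^h,P$ by $1-U^h,1-P$.

Suppose that $F_k=\gamma+E$ with $E>0$. Then $F_j\ge\gamma+E/2$ for $k\le j\le k+n$, where $n=\lfloor E/(\lambda h)\rfloor$. By (4.4), $1\ge d_{k+n}\ge\eta e^{En}$. Hence $E^2\le\lambda h(L+1)$.

For the second bound, let $n=\lceil h^{-1/2}\rceil$ and $t=\min\{F_k,\gamma\}-\lambda nh/2$. If $t\le0$, the bound follows from $z_k\le1$. Otherwise $F_j\ge t>0$ for $k-n\le j\le k$. Put $x_j=d_j^2/\eta^2$ and $r=(1-2t^2)/t^2$. By (2.3),

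$$(1+r)x_j\ge1+\min\{x_j,x_{j-1}\},\qquad k-n<j\le k.$$

So either $x_j\ge1/r$ or $x_j\ge(1+x_{j-1})/(1+r)$. Induction and Bernoulli's inequality give

$$x_k\ge\frac{1-(1+r)^{-n}}r\ge\frac1{r+1/n}.$$

Therefore $z_k\le\frac r{r+2}+\frac1{2n}=1-2t^2+\frac1{2n}$, which is the second bound.

Finally, the minmod in (4.1) has modulus at most $|d_k|$, so

$$\sqrt{\eta^2+2d_k^2}\le2F_kd_k+\eta\sqrt{z_k}. \tag{4.5}$$

Summation by parts gives $2\sum F_kd_k=\lambda h\sum(P_k-U_k)U_k\le\lambda$, and the third bound follows. □

**Theorem 4.2.** *Let $\lambda\ge64$, $N\ge N_0(\lambda)$, and $0<\varepsilon\le1$.*

i) *For every $P$ as above and every diagonal solution, $\|U^h-U\|_{L^2(0,1)}^2\le C\rho$.*

ii) *Let $N$ be even, $P=0$ on $(-\frac12,0]$, and $P=1$ on $(0,\frac12]$. Then every diagonal solution satisfies*

$$U^h(s)\le\frac13\quad\text{for }|s|<\frac{\rho}{40\lambda},\qquad\text{and}\qquad\|U^h-U\|_{L^2(0,1)}^2\ge\frac{\rho}{720\lambda}.$$

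*Proof of i).* We estimate a duality gap. Let $\theta=C_1\rho$ with $C_1=C_1(\lambda)\ge1$ large. Since $U^h$ and $U$ take values in $[0,1]$, we may assume $\theta\le\frac12$. Let $\sigma$ be piecewise linear with $\sigma(kh)=(1-\theta)F_k$. By (4.1),

$$P+2\sigma'/\lambda=U^h-\theta(U^h-P). \tag{4.6}$$

Consider the interval $|s-kh|\le h/2$. If $|F_k|\ge\frac12$ and $C_1$ is large, Lemma 4.1 gives $|\sigma|\le\min\{|F_k|,\gamma\}-\theta/4$. It follows that

$$1-2\sigma^2\ge(1-2F_k^2)_++\theta/4\ge z_k .$$

If $|F_k|<\frac12$, then $1-2\sigma^2\ge\max\{\frac13,\,z_k-C\sqrt h\}$. In both cases $2\sigma^2\le1$ and

$$\sqrt{z_k}\le\sqrt{1-2\sigma^2}+C\sqrt h. \tag{4.7}$$

Let $V$ be the piecewise linear interpolant of $U^h$ at the cell centers. Then $V'=d_k/h$ on the interval above, and $\|V-U^h\|^2\le h\sum d_k^2\le Ch$.

We bound $\mathcal J(U)$ from below by using $\sqrt{\varepsilon^2+2\xi^2}\ge2\sigma\xi+\varepsilon\sqrt{1-2\sigma^2}$, integrating by parts, and completing the square. This gives

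$$\mathcal J(V)-\mathcal J(U)\le\int_0^1\Big(\sqrt{\varepsilon^2+2V'^2}-2\sigma V'-\varepsilon\sqrt{1-2\sigma^2}\Big)+\frac\lambda2\Big\|V-P-\frac{2\sigma'}\lambda\Big\|^2 .$$

By (4.5) and (4.7), the integral is at most $C(\theta+h)\sum|d_k|+C\sqrt h\le C\rho$. By (4.6), the last term is at most $C(h+\theta^2)$. Strong convexity gives $\frac\lambda2\|V-U\|^2\le\mathcal J(V)-\mathcal J(U)$, and i) follows.

*Proof of ii).* Put

$$E=\rho/15,\qquad G=E^2/h=\min\{N,L\}/225,\qquad K=\lfloor E/(2\lambda h)\rfloor .$$

Since $L\ge\log N$, we have $G\to\infty$ as $N\to\infty$, uniformly in $\varepsilon$. We show that $U_k\le\frac13$ for $-K<k\le K$.

*Step 1: the dark side.* By (4.1), $F_k$ is nondecreasing on $[-N/2,0]$ and nonincreasing on $[0,N/2]$. Moreover,

$$\lambda h\sum_{-N/2<k\le0}U_k=\lambda h\sum_{0<k\le N/2}(1-U_k)<4. \tag{4.8}$$

So $U^h$ is not constant, and $F_{-N/2}<0<F_0$. Let $k_0$ be the first index in $(-N/2,0]$ with $F_{k_0}\ge0$. Then $U_k$ decreases up to $k_0$ and is nondecreasing from $k_0$ to $0$. By (4.8), $U_{k_0}\le8/\lambda$, and $U_k\le16/\lambda\le\frac14$ for $-N/4\le k\le k_0$. It remains to treat $k_0\le k\le K$.

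If $k_0\le k\le0$ and $F_k\ge\frac12$, then $\frac12\le F_k-F_{k_0-1}\le\lambda U_k/4$. For such $k$, (4.1) yields

$$F_k-F_{k-1}\ge h. \tag{4.9}$$

Let $k_1$ be the last index in $[k_0,0]$ with $F_{k_1}\le\gamma$. For $k_0\le k<k_1$ we have $F_k<\gamma$ and

$$\tfrac{\lambda h}2(U_{k+1}^2-U_k^2)\le\lambda hU_{k+1}d_k=2(F_{k+1}-F_k)d_k .$$

By (4.3), the sum of the right sides is at most $2\eta\int_0^\gamma t(1-2t^2)^{-1/2}dt=\eta$. Hence $U_{k_1}^2\le64/\lambda^2+2/\lambda$, and $U_{k_1}\le\frac14$. It now suffices to show that $U_k-U_{k_1}\le\frac1{12}$ for $k_1\le k\le K$.

*Step 2: the case $F_0\le\gamma+E$.* Here the differences grow too slowly to form the edge before $K$.

Let $j=k_1-\lceil h^{-1/2}\rceil$. If $j\ge k_0$, then (4.9) gives $F_j\le\gamma-\sqrt h$, and (4.3) gives $d_j^2\le\eta^2h^{-1/2}$. Iterate (4.2), with $\kappa\le1$, starting from $\max\{j,k_0-1\}$. This gives $d_{k_1}^2\le3\eta^2h^{-1/2}$.

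By (4.9), $K-k_1\le n:=2E/h$. Also $\kappa((F_k)_+)\le e^{4E}$ for all $k$. For $k_1\le k\le K$, (4.2) therefore gives

$$(d_k)_+^2\le\eta^2e^{8En}(3h^{-1/2}+n)\le2n\eta^2e^{16G}.$$

Using $\eta\le h$ and $\eta\le e^{-225G}$, we conclude that

$$U_k-U_{k_1}\le4G^{3/4}h^{-3/4}\eta\,e^{8G}\le4G^{3/4}e^{-48G},$$

which tends to zero.

*Step 3: the case $F_0>\gamma+E$.* Here the differences must keep growing well beyond $K$, so they are still small at $K$.

We have $F_k\ge\gamma+E/2$ for $0\le k\le2K$. By (4.4), $d_k$ is nondecreasing on $[k_1,2K]$, and $d_k\ge e^Ed_{k-1}$ whenever $F_k\ge\gamma+E/2$. By (4.9), this last condition fails for at most the first $E/(2h)+1$ indices after $k_1$. Summing geometric series gives

$$\sum_{k=k_1}^{K-1}d_k\le d_K\Big(\frac E{2h}+2+\frac1E\Big),\qquad 1\ge\sum_{k=K}^{2K}d_k\ge d_K\,\frac{e^{G/(2\lambda)}-1}{2E}.$$

Thus $U_k-U_{k_1}\le(G+3)/(e^{G/(2\lambda)}-1)$ for $k_1\le k\le K$. This also tends to zero.

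*Step 4: the error.* Since $Kh\ge\rho/(40\lambda)$ for large $N$, the first assertion is proved. The symmetry of $P$ and the uniqueness of $U$ give $U(s)+U(-s)=1$ almost everywhere. For $0<s<\rho/(40\lambda)$, the moduli of the errors at $s$ and $-s$ therefore add up to at least $\frac13$. Their squares add up to at least $\frac1{18}$, and integration finishes the proof. □

*Remarks.* (1) For the datum in ii), the error tends to zero with $h$ if and only if $h\log(1/\varepsilon)\to0$. In this setting, $\varepsilon\le e^{-c/h}$ destroys convergence for every $c>0$.

(2) For $\varepsilon=1$, or $\varepsilon$ a fixed positive power of $h$, the error for that datum is of exact order $(h\log(1/h))^{1/4}$. So the order $h^{1/4}$ of [12] does not carry over to the minmod scheme, even for straight edges.

## 5. Piecewise linear networks inside the scheme

We return to the reflecting boundary condition. As in [1], $h$ is now a parameter that need not equal $1/N$.

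A *network* is a finite directed graph without loops, with the following labels. Each vertex $v$ has a sign $s_v=\pm1$ and an integer level $\ell_v$. Each arc $\alpha=(v',v)$ has an integer weight $w_\alpha\ge1$ and an integer threshold $\theta_\alpha$, with $s_v(\ell_v-\theta_\alpha)\ge1$. The equations of the network are

$$y_v=\ell_v+s_v\sum_{\alpha=(v',v)}w_\alpha\big(s_v(\theta_\alpha-y_{v'})\big)_+ . \tag{5.1}$$

A *$\nu$-solution* satisfies each of them with error at most $\nu$. The network is *of type $B$* if the following hold.

(N1) All labels have modulus at most $B$.

(N2) Every directed walk of $B$ arcs contains an arc whose two ends have sign $+1$.

(N3) The graph is drawn in $\mathbb Z^2$ without crossings, and each arc is a lattice path of length at most $B$.

**Proposition 5.1.** *Given $B$ and $\nu>0$, there are positive rational constants $\delta,\tau,\zeta_0,\Lambda_0,C_2$ with the following property. Let $\Lambda\ge\Lambda_0$ and $\Lambda\eta\le\zeta_0$. Take a network of type $B$ drawn in a square of side $n\ge1$, and let $N\ge C_2n$. Then there are a datum $p\in[0,1]^{N\times N}$ and pixels $X_v$ such that, with $y_v=\Lambda(f(X_v)-\frac12)/\delta$:*

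i) *Every $\tau$-solution $f$ of (2.2) gives a $\nu$-solution $y$ of (5.1).*

ii) *Let $A$ be a set of arcs, and let $(5.1)_A$ be (5.1) with their terms deleted. Suppose that every $\nu$-solution of $(5.1)_A$ has $s_v(\theta_\alpha-y_{v'})\le-\frac12$ for all $\alpha=(v',v)\in A$. Then some exact solution of (2.2) gives a $\nu$-solution of $(5.1)_A$.*

*For fixed rational $\Lambda$ and $\eta$, the datum is rational and computable in polynomial time.*

*Proof.* Put $u=\Lambda(f-\frac12)$, $q=\Lambda(p-\frac12)$, and $\zeta=\Lambda\eta$. Then (2.2) reads $u-q=\operatorname{div}F$, where $F$ is computed from $u$ with $\zeta$ in place of $\eta$. Put $M=\Lambda/5$. We take $\delta$ small and require $\tau,\zeta,1/M\le\delta^2$. All implied constants depend only on $B$.

*Step 1: the layout.* Magnify the drawing by a fixed factor. Reroute each arc $\alpha$ so that it turns from north to east at an interior point $O_\alpha$. Then magnify again by a large factor $R=R(B)$.

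Removing the pixels $O_\alpha$ splits the drawing into trees $T_v$, one for each vertex, with $k_v=O(R)$ pixels. Choose $X_v\in T_v$. For $\alpha=(v',v)$ we have

$$Y_\alpha:=O_\alpha-(0,1)\in T_{v'},\qquad Z_\alpha:=O_\alpha+(1,0)\in T_v .$$

Add an induced lattice path $T_\alpha$ with $k_\alpha=w_\alpha k_v$ pixels. It starts at $O_\alpha$ and goes four steps west. It then winds inside the empty square of side $R/3$ northwest of $O_\alpha$, staying at least four columns west of $O_\alpha$. There is room when $R$ is large, because $k_\alpha=O(R)$. Place the whole figure away from the boundary.

Pixels of different trees are adjacent only across the *gates* $O_\alpha Z_\alpha$ and the *contacts* $Y_\alpha O_\alpha$. The pixels outside the trees form the *background*. Contacts and edges with an end in the background are called *frozen*.

*Step 2: the datum.* Define a reference image $\bar u$. It equals $\delta\ell_v$ on $T_v$ and $\delta\theta_\alpha$ on $T_\alpha$. On the background, $|\bar u_{ij}|$ is $M$ or $2M$ according to the parity of $i+j$. The sign is negative at $O_\alpha+(-1,\pm1)$, is $s_v$ at $O_\alpha+(0,1)$, and is positive elsewhere. Near $O_\alpha$ the picture is

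$$\begin{matrix}+&-&s_v&+&+\\ T_\alpha&T_\alpha&O_\alpha&Z_\alpha&T_v\\ +&-&Y_\alpha&+&+\\ +&+&T_{v'}&+&+\end{matrix}$$

Let $\bar F$ be $0$ on tree edges, $s_v$ on the gate of $\alpha=(v',v)$, and the flux of $\bar u$ on frozen edges. Take $q=\bar u-\operatorname{div}\bar F$, rounded within $\tau$. For small $\delta$ we have $|q|\le\Lambda/2$, so $0\le p\le1$.

*Step 3: reduction to the trees.* Let $u$ come from a $\tau$-solution, and put $z=u-\bar u$. Then $|z-\operatorname{div}(F-\bar F)|\le2\tau$, so $|z|\le9$.

Along the segment from $\bar u$ to $u$, a contact has $|m|\ge M/2$, and every other frozen edge has $|a|\ge M/2$. Hence $F-\bar F=O(1/M)$ on frozen edges. On the gate of $\alpha=(v',v)$, put $J_\alpha=1-s_vF>0$. At each pixel $X$ of a tree we obtain

$$z(X)=\sum_{X'}F_{X\to X'}+b(X)+O(\delta^2). \tag{5.2}$$

The sum is over the neighbors of $X$ in its tree. The oriented flux $F_{X\to X'}=-F_{X'\to X}$ has the sign of $z(X')-z(X)$. The source $b$ equals $s_vJ_\alpha$ at $Z_\alpha$, $-s_vJ_\alpha$ at $O_\alpha$, and zero elsewhere.

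Evaluating (5.2) at an extremum, and then summing it over a tree, we get

$$s_vz\ge-O(\delta^2)\ \text{ on }T_v,\qquad\sum_{T_v}s_vz=\sum_{\alpha=(v',v)}J_\alpha+O(\delta^2), \tag{5.3}$$

$$-s_vz\ge-O(\delta^2)\ \text{ on }T_\alpha,\qquad\sum_{T_\alpha}(-s_vz)=J_\alpha+O(\delta^2). \tag{5.4}$$

By (5.2), the maximum of $-s_vz$ on $T_\alpha$ either is attained at $O_\alpha$ or is $O(\delta^2)$. In both cases,

$$-s_vz(O_\alpha)\ge J_\alpha/k_\alpha-O(\delta^2). \tag{5.5}$$

*Step 4: a bound for all solutions.* On the gate, (5.3) and (5.4) give $s_va\ge\delta/2$. The choice of sign above $O_\alpha$ gives

$$|m|=\big(s_v(u(O_\alpha)-u(Y_\alpha))\big)_+ . \tag{5.6}$$

If $m=0$, then $J_\alpha\le\zeta^2/(2a^2)=O(\delta^2)$. If $m\ne0$, then $-s_vz(O_\alpha)<s_v(\delta\theta_\alpha-u(Y_\alpha))$. With (5.5), both cases give

$$J_\alpha\le k_\alpha\big(s_v(\delta\theta_\alpha-u(Y_\alpha))\big)_++O(\delta^2). \tag{5.7}$$

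If $s_{v'}=s_v=1$, then $u(Y_\alpha)\ge\delta\ell_{v'}-O(\delta^2)$ by (5.3), so $J_\alpha=O(\delta)$. For any other arc, suppose that the arcs entering $v'$ have $J=O(\delta)$. Then $z=O(\delta)$ on $T_{v'}$ by (5.3), and (5.7) again gives $J_\alpha=O(\delta)$.

By (N2), at most $B$ such steps reach every arc. Thus all $J_\alpha$ are $O(\delta)$, and $u=O(\delta)$ on all trees.

*Step 5: the network equations.* Summing (5.2) over one side of a tree edge shows that its flux is $O(\delta)$. Its minmod is also $O(\delta)$. Indeed, either one transversal neighbor of the base lies in a tree, or both lie in the background. In the second case the picture shows that they have the same sign, so $m=0$.

By (2.3), $a=O(\delta^2)$ on tree edges, and $u$ is constant on each tree up to $O(\delta^2)$. So (5.3) and (5.4) become

$$u(X_v)=\delta\ell_v+\frac{s_v}{k_v}\sum_{\alpha=(v',v)}J_\alpha+O(\delta^2),\qquad u(O_\alpha)=\delta\theta_\alpha-\frac{s_vJ_\alpha}{k_\alpha}+O(\delta^2). \tag{5.8}$$

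On a gate we have $m^2\le a^2\big((1-J_\alpha)^{-2}-1\big)=O(\delta^3)$. By (5.6) and (5.8),

$$J_\alpha\ge k_\alpha s_v(\delta\theta_\alpha-u(Y_\alpha))-O(\delta^{3/2}).$$

Combining this with $J_\alpha>0$ and (5.7), we find

$$J_\alpha=\delta k_\alpha\big(s_v(\theta_\alpha-y_{v'})\big)_++O(\delta^{3/2}).$$

Since $k_\alpha/k_v=w_\alpha$, (5.8) gives (5.1) with error $O(\sqrt\delta)$. This proves i) for small $\delta$.

*Step 6: proof of ii).* Modify the scheme by setting $m=0$ on the gates of the arcs in $A$. The modified system has an exact solution by Brouwer's theorem. Steps 3–5 apply to it, with $J_\alpha=O(\delta^2)$ for $\alpha\in A$, and give a $\nu$-solution of $(5.1)_A$.

By the hypothesis and (5.8), $s_v(u(O_\alpha)-u(Y_\alpha))\le-\delta/2+O(\delta^2)<0$ for $\alpha\in A$. The true minmod (5.6) therefore vanishes on these gates, and $u$ solves the unmodified scheme. □

## 6. Multiplicity of solutions and complexity

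We first recall the Pure-Circuit problem [5]. An instance is a circuit, possibly with cycles, in which each variable is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the variables, subject to two kinds of gates.

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

By [5, Thm. 2.1], this problem is complete for PPAD, the class of Papadimitriou [9] that captures the computation of approximate Brouwer fixed points.

**Theorem 6.1.** *There are positive absolute constants $\Lambda_0,\zeta_0,\tau,c,N_0$ such that the following hold whenever $\lambda h\ge\Lambda_0$ and $\lambda\varepsilon h^2\le\zeta_0$.*

i) *For every $N\ge N_0$ there is a $p\in[0,1]^{N\times N}$ for which (2.2) has at least $2^{cN^2}$ solutions.*

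ii) *Fix rational $\lambda,h,\varepsilon$ as above. Given a rational $p\in[0,1]^{N\times N}$, the problem of finding a $\tau$-solution of (2.2) is PPAD-complete.*

*Proof. Step 1: building blocks.* Suppose that one or two inputs $y_i$ lie in $[-b,b]$, with $b$ an integer. Let $w_i$ be positive integer weights with sum $w$, and let $c_0$ be an integer.

A vertex of sign $+1$, with thresholds $b$ and a large level $\ell$, computes $\ell+bw-\sum w_iy_i$. Follow it by a vertex of sign $-1$ with weight $1$, threshold $\ell$, and level $c_0+bw$. The result is $c_0+\sum w_iy_i$. Applying such a block to the output of the first vertex shifts that output by any integer, so we can also compute $c_0-\sum w_iy_i$.

Write $[y]=\min\{1,y_+\}$. For every real $y$, two consecutive vertices of sign $+1$ compute

$$y'=2+(1-y)_+,\qquad y''=4+(3-y')_+=4+[y]. \tag{6.1}$$

Composing these blocks gives *units* that compute $[c_0\pm\sum w_iy_i]$ for inputs in $[-1,2]$. In a $\nu$-solution, each fixed unit has error $O(\nu)$. By (6.1), its output is within $O(\nu)$ of $[0,1]$ whatever its inputs are. Every path through a unit contains an arc with two positive ends. We call the unit $[3y-1]$ a *relay*.

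*Step 2: proof of i).* Join the output of a relay to its input, and take many disjoint copies of this cycle. The resulting network is of type $B$ for an absolute $B$. At least $cN^2$ copies fit in the image of Proposition 5.1.

In each copy, put into $A$ one of the two arcs that enter the vertices (6.1). The following values hold up to $O(\nu)$.

- If the arc into $y'$ is deleted, the output of the relay is $1$. Then $y=2$ in (6.1), while the threshold of the deleted arc is $1$.
- If the arc into $y''$ is deleted, the output is $0$. Then $y=-1$ and $y'=4$, while the threshold is $3$.

For a small absolute $\nu$, Proposition 5.1 ii) applies to every such $A$. The datum does not depend on $A$, and different choices give different outputs. This proves i).

*Step 3: hardness.* Read a number as $0$ if it is at most $\frac1{10}$, as $1$ if it is at least $\frac9{10}$, and as $\bot$ otherwise. For small $\nu$, a relay transmits the values $0$ and $1$ and resets their error to $O(\nu)$.

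The unit $[2-3y_1-3y_2]$ satisfies the NOR condition. The two units $[5y-1]$ and $[5y-3]$, fed by the same vertex, satisfy the PURIFY condition. Indeed, the first reads $1$ when $y\ge\frac12$, the second reads $0$ when $y\le\frac12$, and both copy the values $0$ and $1$.

To cross two wires carrying $y_1$ and $y_2$, compute $t=-y_1-y_2$ between them. Then compute $-t-y_1=y_2$ on the side of $y_1$, and $-t-y_2=y_1$ on the side of $y_2$. This planar block is the additive form of the classical crossover by exclusive-or gates [8].

Draw a given instance on a grid of polynomial size, allowing wires to branch and to cross. Replace each cell by the corresponding block, with a relay on each wire entering it. Only finitely many planar networks of degree at most three occur in the cells, so they can all be drawn in lattice squares of one fixed size. The whole network is therefore of type $B$ for an absolute $B$, with the relays ensuring (N2).

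For a small absolute $\nu$, take any $\nu$-solution and read each variable at the output of its gate. The values $0$ and $1$ are carried correctly along every wire, so this assignment solves the instance. Proposition 5.1 i) now gives a polynomial reduction to the problem in ii). We use one pair $B,\nu$ for both Steps 2 and 3.

*Step 4: membership.* The map $f\mapsto p+\Lambda^{-1}\operatorname{div}F$ sends the cube $\|f-p\|_\infty\le4/\Lambda$ into itself. It has a Lipschitz constant in the maximum norm that is independent of $N$, and it can be evaluated to any precision in polynomial time. Finding a point that such a map moves by at most $\tau/\Lambda$ is in PPAD [6], [9]. These points are $\tau$-solutions. □

*Remarks.* (1) Part i) applies to $\varepsilon=1$, $h=1/N$, and $\lambda=\Lambda_0N$ for large $N$. It therefore contradicts the uniqueness statement in Remark (2) after [1, Prop. 6.1], for the potential $\sqrt{1+t^2}$ used there.

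(2) The difficulty in ii) comes from the discretization. Replace the minmod by the forward difference and impose zero flux at the boundary. Then (2.2) becomes the optimality condition of a smooth, strongly convex function. For fixed parameters, gradient descent finds a $\tau$-solution in $O(\log N)$ steps. For the minmod scheme, no polynomial-time solver exists unless every problem in PPAD has one.

(3) Two questions remain open here. We have not shown nonuniqueness for fixed $\lambda$ as $h\to0$. For fixed $\varepsilon>0$, we have proved convergence only for periodic diagonal solutions.
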